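# From Equal to General Cooperation in Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider routing games in which each user splits its demand over a network and minimizes a convex combination of all users' costs, with positive weight on its own. Link delays are common to the users, continuously differentiable, strictly increasing and convex. Azad, Altman and El-Azouzi obtained uniqueness results when each user weights all the others equally, and left general weights open. We show that on parallel links open to all users, the equilibrium is unique whenever every user puts weight more than 1/2 on its own cost, however it distributes the rest. Nothing is assumed about which links are used, and the constant 1/2 is best possible. We then characterize the weights for which uniqueness on parallel links holds and survives the arrival of further such users. For two users on parallel links, uniqueness holds for all delays and demands exactly when the product of the two self-weights exceeds 1/4. For general networks, we find the exact condition on the weights under which two equilibria must coincide if all users use one common set of links in both.

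## I. Introduction

The study of uniqueness in routing games with finitely many users goes back to Orda, Rom and Shimkin [2]. They proved it on parallel links when a user's marginal cost on a link is an increasing function of its own flow and of the total flow. Richman and Shimkin [3] determined the two-terminal topologies to which this extends. Bhaskar et al. [4] gave networks with several equilibria even though all users see the same delays. Harks [6], completing work of Harks and Timmermans [5], recently proved uniqueness for arbitrary polymatroid strategy spaces. He also characterized the cost classes that give uniqueness on all networks [7]. These results concern selfish users.

Altruism has been studied for infinitesimal users [8] and for unsplittable demands [9]. For splittable demands, Azad, Altman and El-Azouzi [1] let user $i$ minimize $\sum_k\alpha^i_kJ^k$, where $J^k$ is the cost of user $k$; see also [10]. They found multiple equilibria already on two parallel links. They describe general weights as a harder problem and restrict their theory to *equal cooperation*, in which user $i$ minimizes

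$$(1-\alpha^i)J^i+\alpha^i\sum_{k\ne i}J^k. \tag{1}$$

Their two theorems, for parallel links and for general networks, state that two equilibria coincide if all users use one common set of links in both. They also observe that [2] gives uniqueness on parallel links when all $\alpha^i<1/2$.

Under (1), a marginal cost still depends only on the user's own flow and the total flow. With general weights it also depends on who sends the remaining flow, and the comparison arguments of [2], [3], [5], [6] no longer apply. We treat general weights, assuming throughout that the *self-weights* $\alpha^i_i$ are positive and the delays are smooth, strictly increasing and convex.

Firstly, on parallel links we remove both the equal cooperation hypothesis and the hypothesis on the links used. The equilibrium is unique whenever the weights satisfy an algebraic condition that we call regularity, and in particular whenever all self-weights exceed 1/2 (Theorem 1 and Corollary 1). Regularity is also necessary if uniqueness is to survive the arrival of new users, even almost selfish ones. It matters that all links are open to all users. If one user is confined to a link, arbitrarily weak cooperation among sufficiently many users can produce a continuum of equilibria. So the theorem of [6] has no analogue of this kind.

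Secondly, we settle the case of two users on parallel links. Uniqueness holds for all delays and demands if and only if $\alpha^1_1\alpha^2_2>1/4$ (Theorem 2).

Thirdly, we determine exactly for which weights the two theorems of [1] hold (Theorem 3). This extends them to general weights. It also shows that their statements need a restriction on the $\alpha^i$.

The proof of Theorem 1 uses the monotone solution paths of linear complementarity problems due to Pang and Chandrasekaran [11]. These paths make the sets of users on the links nested, a structure known for selfish users [2], [13]. The new step is a scalar identity for the link loads, in which the weights and demands enter only through one nondecreasing function.

Section II sets up the model. Section III constructs games with several equilibria. Section IV proves the uniqueness theorems, and Section V concludes.

## II. System model

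A set $\mathcal I=\{1,\dots,I\}$ of users shares a finite directed network with link set $\mathcal L$. User $i$ ships a demand $r^i\ge0$ from its source to its destination by choosing a nonnegative flow $(f^i_l)_{l\in\mathcal L}$. Zero demands are allowed, so a statement about all demands includes the case in which some users are absent. In a *parallel links network*, all links join a common source to a common destination and are open to every user.

We write $r=(r^i)_i$ and $x_l=(f^i_l)_i$ as column vectors. The *load* of link $l$ is $f_l=\mathbf 1^\top x_l$, where $\mathbf 1$ is the all-ones vector. Vector inequalities are coordinatewise. The cost of user $i$ is $J^i=\sum_l f^i_lT_l(f_l)$, with delays $T_l$ of type B in the sense of [1], [2].

**Assumption (type B).** Each $T_l:[0,\infty)\to(0,\infty]$ is continuous, and is finite exactly on an interval $[0,\kappa_l)$ with $0<\kappa_l\le\infty$. On this interval it is strictly increasing, convex and continuously differentiable. The demands can be routed with all delays finite.

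This covers affine delays with positive coefficients, and M/M/1 delays. Two consequences will be used. First, $T_l'(f)>0$ for $f>0$. Second,

$$N_l(f):=fT_l'(f)-T_l(f)$$

is nondecreasing, because convexity gives $N_l(g)-N_l(f)\ge f\,(T_l'(g)-T_l'(f))$ for $g>f$.

### A. Nash equilibrium

**Definition 1.** The *degree of cooperation* of user $i$ is a probability vector $(\alpha^i_k)_{k\in\mathcal I}$ with $\alpha^i_i>0$. Its operating cost is $\hat J^i=\sum_k\alpha^i_kJ^k$. A *Nash equilibrium point* (NEP) is a profile with finite delays in which no user can lower its operating cost by changing its own flow.

The *cooperation matrix* is $B=(b_{ik})$, where $b_{ik}=\alpha^i_k/\alpha^i_i$. It can be any nonnegative matrix with unit diagonal. The off-diagonal entries of row $i$ sum to less than 1 exactly when $\alpha^i_i>1/2$. We also put $C=B+\mathbf 1\mathbf 1^\top$.

The marginal costs $K^i_l=(\alpha^i_i)^{-1}\partial\hat J^i/\partial f^i_l$ form the vector

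$$K_l=T_l(f_l)\mathbf 1+T_l'(f_l)Bx_l=T_l'(f_l)Cx_l-N_l(f_l)\mathbf 1. \tag{2}$$

Since $K^i_l$ is strictly increasing in $f^i_l$, the cost $\hat J^i$ is strictly convex in the flow of user $i$. On parallel links, put $\lambda^i=\min_lK^i_l$. A profile with finite delays is then an NEP if and only if

$$K^i_l=\lambda^i\quad\text{whenever } f^i_l>0. \tag{3}$$

### B. Regular cooperation

For $S\subseteq\mathcal I$, let $B_S$ be the principal submatrix on $S$. When it is invertible, let $u^S$ be the vector $B_S^{-1}\mathbf 1$, extended by zeros outside $S$. Put $u^\emptyset=0$ and $\det B_\emptyset=1$.

**Definition 2.** The matrix $B$ is *regular* if $\det B_S>0$ and $u^S\ge0$ for all $S\subseteq\mathcal I$.

This is the weak-inequality form of the condition that $\mathbf 1$ be an "$n$-step vector" for $B$ [11], [12].

**Definition 3.** Let $0<\delta\le1/2$. A *$\delta$-extension* of $B$ is obtained by adding finitely many users, possibly none, each with self-weight greater than $1-\delta$. The newcomers distribute their remaining weight arbitrarily. The old users keep their weights and give weight zero to the newcomers.

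A *P-matrix* is a matrix whose principal minors are all positive. We use two standard facts [12, Sec. 3.3].

- **(P1)** If $B$ is not a P-matrix, there is $z\ne0$ with $z_i(Bz)_i\le0$ for all $i$.
- **(P2)** If $B$ is a P-matrix, then for each vector $q$ there is exactly one $y$ with $y\ge0$, $By\ge q$ and $y^\top(By-q)=0$. We denote it by $Y(q)$.

For a P-matrix $B$ and $j\notin S$, Cramer's rule gives

$$\det B_{S\cup\{j\}}\;u^{S\cup\{j\}}_j=\det B_S\,\bigl(1-(Bu^S)_j\bigr). \tag{4}$$

## III. Investigation of the role of cooperation

The constructions in this section use two parallel links. They supply the necessity parts of Theorems 1 and 2.

### A. Non-uniqueness on identical links

**Proposition 1.** *Suppose that $z\ne0$ and $z_i(Cz)_i\le0$ for all $i$. Then two parallel links with delay $T(f)=1+f$ and demands $r^i=2|z_i|$ have at least two NEPs.*

*Proof.* Here $K_1-K_2=C(x_1-x_2)$, so $x_1=x_2=r/2$ is an NEP. Now take $x_1=r/2+z$ and $x_2=r/2-z$, for which $K_1-K_2=2Cz$. A user with $z_i>0$ uses only link 1 and has $K^i_1\le K^i_2$. A user with $z_i<0$ uses only link 2 and has $K^i_2\le K^i_1$. The other users have no demand. Hence (3) holds. ∎

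### B. Non-uniqueness caused by almost selfish newcomers

**Proposition 2.** *If $B$ is not regular, then for every $\delta\in(0,1/2]$ some $\delta$-extension of $B$ has more than one NEP on two parallel links, for suitable type-B delays and demands.*

*Proof.* **Case 1: $B$ is not a P-matrix.** Take $z$ from (P1), with its sign chosen so that $\mathbf 1^\top z\ge0$. If $\mathbf 1^\top z=0$, then $Cz=Bz$ and Proposition 1 applies.

Otherwise choose $j$ with $z_j>0$, and $n$ so large that $\varepsilon=\mathbf 1^\top z/(nz_j)\le\delta$. Add $n$ users $k$ whose only nonzero off-diagonal entry is $b_{kj}=\varepsilon$. Their self-weight is $1/(1+\varepsilon)>1-\delta$. Extend $z$ by $z_k=-\varepsilon z_j$. The extended vector has sum zero, and the extended cooperation matrix maps it to $(Bz,0)$. So Proposition 1 applies to the extension.

**Case 2: $B$ is a P-matrix.** Choose an inclusion-minimal $S$ for which $u^S$ has a negative entry, say $u^S_j<0$. Put $R=S\setminus\{j\}$. By (4), $(Bu^R)_j>1$, and by minimality $u^R\ge0$. In fact $u^R_k>0$ for every $k\in R$. Otherwise $u^{R\setminus\{k\}}=u^R$, and (4) gives $u_j^{S\setminus\{k\}}<0$, contrary to minimality.

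*The users.* Add a user $h$ with $b_{hj}=\delta$, and $n$ users $k$ with $b_{kh}=\delta$. All other new off-diagonal entries are zero. Keep the name $B$ for the extended matrix, and let $Q$ consist of $R$ and all the newcomers. In $\mathbb R^Q$, listing first $R$, then $h$, then the other newcomers, define

$$u=(B_R^{-1}\mathbf 1,\ 1,\ 1-\delta,\dots,1-\delta),\qquad g=(B_R^{-1}B_{Rj},\ \delta,\ -\delta^2,\dots,-\delta^2).$$

Then

$$B_Qu=\mathbf 1,\qquad B_Qg=B_{Qj},\qquad u>0,\qquad B_{jQ}u>1.$$

Put $\sigma=\mathbf 1^\top u>0$ and $\gamma=\mathbf 1^\top g$. Fix $n$ so large that $\gamma<0$.

*The demands.* Fix $\eta>0$ with $w_0:=\eta\sigma<-\gamma$. Then fix $\theta$ so large that

$$(\eta+\theta)u+g>0,\qquad \theta(B_{jQ}u-1)+B_{jQ}g-1>0. \tag{5}$$

Give user $j$ demand 1, the users in $Q$ the demands $r_Q=(2\eta+\theta)u+g$, and all other users demand zero. Write $m=\mathbf 1^\top r_Q=2w_0+\theta\sigma+\gamma$.

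*The delays.* For $w<-\gamma$, let

$$D(w)=\frac{m+\gamma}{\sigma}+A(-\gamma-w)^{-\sigma},$$

where $A>0$ is chosen so that $D'(w_0)=2$. This function is convex and satisfies

$$(w+\gamma)D'(w)+\sigma D(w)=m+\gamma. \tag{6}$$

In particular, $D(w_0)=\theta$. Put $T_2(f)=f+M$. For $w$ in a small closed interval around $w_0$ on which $D'>1$, put

$$T_1(1+w)=D(w)+T_2(m-w).$$

Thus $T_1'(1+w)=D'(w)-1>0$. Extend $T_1$ to $[0,\infty)$ by its tangents at the two endpoints. For large $M$, both delays are positive and of type B.

*The equilibria.* For $w$ near $w_0$, define

$$v(w)=\frac{r_Q-(D'(w)-1)g-D(w)u}{D'(w)}.$$

By (6), $\mathbf 1^\top v(w)=w$. Let user $j$ send its whole demand on link 1. Let the users in $Q$ send $v(w)$ on link 1 and $r_Q-v(w)$ on link 2. Since $v(w_0)=\eta u$, both vectors are positive near $w_0$, by (5). The loads are $1+w$ and $m-w$, so (2) gives

$$(K_1-K_2)_Q=B_Q\bigl[Du+(D'-1)(v+g)-(r_Q-v)\bigr]=0.$$

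At $w_0$, the difference $K^j_2-K^j_1$ equals the second expression in (5). It is therefore positive near $w_0$. Hence every $w$ close to $w_0$ gives an NEP, and these NEPs have different loads. ∎

**Example.** Let user $j$ have self-weight 1/3 and give weight 2/3 to a selfish user. By Theorem 2 below, this pair always has a unique NEP on parallel links.

Apply the construction with $\delta=1/2$, $n=6$, $\eta=0.1$ and $\theta=2$. The demands are 1 for $j$, 2.2 for the selfish user, 2.7 for $h$, and 0.85 for each of the six others. The delays are $T_2(f)=1+f$ and, near $f=1.5$,

$$T_1(f)=13.8-f+\frac{1}{160\,(2-f)^5}.$$

Every load on link 1 sufficiently close to 1.5 occurs at an NEP.

**Remark 1 (restricted access).** Run the construction of Case 2 with $R=\emptyset$ and a selfish user $j$ who may use only link 1. The inequality $B_{jQ}u>1$ and the second condition in (5) served only to keep $j$ on that link, so they can be dropped. We obtain a continuum of equilibria in a game where every self-weight exceeds $1-\delta$. For selfish users, uniqueness holds under any such access restrictions [5], [6].

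## IV. Existence and uniqueness of equilibrium

### A. Parallel links network topology

The following is our main result.

**Theorem 1.** *For a cooperation matrix $B$, the following are equivalent.*

*(a) $B$ is regular.*

*(b) For $B$ and each of its $1/2$-extensions, every parallel links game with type-B delays has exactly one NEP.*

*(c) There is $\delta\in(0,1/2]$ such that, for each $\delta$-extension of $B$, every game on two parallel links with type-B delays has at most one NEP.*

The proof uses three lemmas.

**Lemma 1.** *Every $1/2$-extension of a regular matrix is regular. In particular, $B$ is regular if all self-weights exceed $1/2$.*

*Proof.* A principal submatrix of the extension has the form

$$\begin{pmatrix}B_S&0\\E&\mathrm{Id}+G\end{pmatrix},$$

where $E,G\ge0$ and each row of $(E\ \ G)$ sums to less than 1. The matrix $\mathrm{Id}+tG$ is invertible for $0\le t\le1$. Hence $\det(\mathrm{Id}+G)>0$, and the submatrix has positive determinant.

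Let $u=B_S^{-1}\mathbf 1\ge0$. Since $B_S$ is nonnegative with unit diagonal, $u\le B_Su=\mathbf 1$. The inverse of the submatrix sends $\mathbf 1$ to $(u,w)$, where $w$ is the fixed point of

$$w\mapsto\mathbf 1-Eu-Gw.$$

This map is a contraction in the maximum norm, and it sends the cube $\{0\le w\le\mathbf 1\}$ into itself. So $w\ge0$.

The last assertion is the case with no old users. ∎

Let $B$ be regular. For $z\ge0$, define a curve $\Phi(z,\rho)$, $\rho\ge0$, as follows. Start at $z$ and move with velocity $-u^S$, where $S$ is the current support, until a coordinate in $S$ reaches zero. Then update $S$ and continue. For nonempty $S$, the vector $u^S$ is nonnegative and nonzero. The curve is therefore nonincreasing, reaches 0 after at most $I$ segments, and stays there.

This is the only continuous, piecewise linear, nonnegative curve from $z$ whose right derivative at each point $p$ of the curve is $-u^{\operatorname{supp}p}$. Indeed, two such curves that agree up to some time have the same right derivative there, and so agree slightly longer.

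The next lemma is the monotonicity property underlying [11], in the form we need.

**Lemma 2.** *If $B$ is regular, then $Y(q-\rho\mathbf 1)=\Phi(Y(q),\rho)$ for all $q$ and all $\rho\ge0$.*

*Proof.* Put $p(\rho)=\Phi(Y(q),\rho)$ and $w(\rho)=Bp(\rho)-q+\rho\mathbf 1$. While $p$ has support $S$, the right derivative of $w$ is $\mathbf 1-Bu^S$. This vector vanishes on $S$. Outside $S$ it is nonnegative, by (4) and regularity. Hence $w(\rho)\ge w(0)\ge0$.

If $p_i(\rho)>0$, then $i$ was in the support throughout $[0,\rho]$, so $w_i(\rho)=w_i(0)=0$. By (P2), $p(\rho)=Y(q-\rho\mathbf 1)$. ∎

Now define

$$\Psi(\rho)=\mathbf 1^\top\bigl(r-\Phi(r,\rho)\bigr).$$

This function is nondecreasing and depends only on $B$ and $r$. In particular, it is the same for all NEPs of a given game.

Given an NEP with the vector $\lambda$ of (3), define, for real $s$,

$$t_l=T_l(f_l),\qquad y(s)=Y(\lambda-s\mathbf 1),\qquad \phi(s)=\mathbf 1^\top y(s).$$

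By Lemma 2, $y$ is continuous, piecewise linear and nonincreasing. Its right derivative is $-u^{\operatorname{supp}y(s)}$, and it vanishes for large $s$. By (2), (3) and (P2), every link, used or not, satisfies

$$T_l'(f_l)\,x_l=y(t_l),\qquad f_lT_l'(f_l)=\phi(t_l). \tag{7}$$

**Lemma 3.** *Let $B$ be regular and $r\ne0$, and consider an NEP on parallel links. Let $t_0$ be the least delay of a used link, and put*

$$\mathcal A(s)=\{l:f_l>0,\ t_l<s\},\qquad \rho(s)=\sum_{l\in\mathcal A(s)}\frac{s-t_l}{T_l'(f_l)}.$$

*Then for all $s\ge t_0$,*

$$\operatorname{supp}y(s)=\operatorname{supp}\Phi(r,\rho(s)) \tag{8}$$

*and*

$$\sum_{l\in\mathcal A(s)}\left(f_l-\frac{\phi(s)}{T_l'(f_l)}\right)=\Psi\left(\sum_{l\in\mathcal A(s)}\frac{s-T_l(f_l)}{T_l'(f_l)}\right). \tag{9}$$

*Proof.* For each used link, put $c_l=1/T_l'(f_l)$. For $s\ge t_0$, let

$$z(s)=\sum_{l:f_l>0}c_l\,y(\max\{s,t_l\}).$$

By (7), $z(t_0)=\sum_lx_l=r$. Each vector $y(\max\{s,t_l\})$ is at most $y(s)$, with equality for a link of delay $t_0$. Thus $z(s)$ and $y(s)$ have the same support. The right derivative of $z$ is therefore

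$$-\Bigl(\sum_{l:f_l>0,\ t_l\le s}c_l\Bigr)\,u^{\operatorname{supp}z(s)}.$$

The factor in parentheses is positive and is the right derivative of $\rho(s)$. So $\rho$ is an increasing piecewise linear bijection from $[t_0,\infty)$ onto $[0,\infty)$. When parametrized by $\rho$, the curve $z$ has the property that characterizes $\Phi(r,\cdot)$. Hence $z(s)=\Phi(r,\rho(s))$, which proves (8).

By (7) again,

$$r-z(s)=\sum_{l\in\mathcal A(s)}\bigl(x_l-c_ly(s)\bigr).$$

Summing the coordinates gives (9). ∎

*Proof of Theorem 1.* Clearly (b) implies (c), and Proposition 2 shows that (c) implies (a). By Lemma 1, it remains to prove existence and uniqueness for a regular matrix $B$. We may assume $r\ne0$.

**Existence.** Take a profile with finite delays and loads $\bar f_l$. Put $b^*=\max_{i,k}b_{ik}$ and

$$\Lambda=\max_l\bigl\{T_l(\bar f_l)+b^*\bar f_lT_l'(\bar f_l)\bigr\}.$$

Replace each $T_l$ by its tangent beyond the point where it equals $\Lambda+1$. The modified game has compact convex strategy sets, and its costs are continuous and convex in each user's own strategy. It therefore has an NEP [14, Thm. 1].

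At this NEP some link has $f_l\le\bar f_l$, so $\lambda^i\le\Lambda$ for all $i$. By (2) and (3), every used link has delay at most $\Lambda$. All loads thus lie in the unmodified range, and (3) holds for the original game.

**Uniqueness of the loads.** Consider two NEPs, and mark the quantities of the second with hats. Suppose their loads differ. The total load is the same in both, so the sets

$$\mathcal L_+=\{l:\hat f_l>f_l\},\qquad \mathcal L_-=\{l:\hat f_l<f_l\}$$

are both nonempty. If $l\in\mathcal L_+$ and $t_l\le s\le\hat t_l$, then (7) gives

$$\hat\phi(s)\ge\hat\phi(\hat t_l)=\hat f_lT_l'(\hat f_l)>f_lT_l'(f_l)=\phi(t_l)\ge\phi(s). \tag{10}$$

In the same way, $\hat\phi<\phi$ on $[\hat t_l,t_l]$ for each $l\in\mathcal L_-$.

Let $s_+=\min_{l\in\mathcal L_+}t_l$ and $s_-=\min_{l\in\mathcal L_-}\hat t_l$. The function $\hat\phi-\phi$ is positive at $s_+$ and negative at $s_-$. Exchanging the two NEPs exchanges $s_+$ and $s_-$, so we may assume $s_+<s_-$. By continuity, there is $s\in(s_+,s_-)$ with

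$$\phi(s)=\hat\phi(s)=:p.$$

Moreover, $p\ge\phi(s_-)>0$. By (7), a link with delay below $s$ in either NEP is used in that NEP. Thus $\mathcal A(s)=\{l:t_l<s\}$ and $\hat{\mathcal A}(s)=\{l:\hat t_l<s\}$.

These two sets are equal, as we check for each kind of link.

- A link in $\mathcal L_-$ belongs to neither, since $t_l>\hat t_l\ge s_->s$.
- A link in $\mathcal L_+$ belongs to both or to neither, since (10) shows that $s\notin[t_l,\hat t_l]$.
- Every other link has $t_l=\hat t_l$.

Call the common set $\mathcal A$. It contains a link of $\mathcal L_+$, namely one attaining $s_+$. So $\hat f_l\ge f_l$ on $\mathcal A$, with at least one strict inequality. Since $\mathcal A$ is nonempty, (9) applies to both NEPs at $s$.

The function $f\mapsto f-p/T_l'(f)$ is strictly increasing. The left side of (9) is therefore strictly larger for the second NEP. The function $f\mapsto(s-T_l(f))/T_l'(f)$ is nonincreasing where $f>0$ and $T_l(f)<s$, and $\Psi$ is nondecreasing. The right side of (9) is therefore no larger for the second NEP. This contradiction proves that $\hat f_l=f_l$ for all $l$.

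**Uniqueness of the users' flows.** The two NEPs now have the same $t_0$ and the same function $\rho$. By (8), $y$ and $\hat y$ have the same support, and hence the same right derivative, at every $s\ge t_0$. Both vanish for large $s$, so they agree on $[t_0,\infty)$. By (7), $x_l=\hat x_l$ on every used link. On unused links both vectors are zero. ∎

The next corollary gives the threshold 1/2 and describes exactly what happens at it.

**Corollary 1.** *Consider parallel links with type-B delays.*

*(i) If $\alpha^i_i>1/2$ for all $i$, there is exactly one NEP.*

*(ii) Suppose $\alpha^i_i\ge1/2$ for all $i$. Uniqueness fails for some delays and demands if and only if there are disjoint nonempty sets of users $P,Q$ such that each member of either set gives total weight $1/2$ to the other set.*

*Proof.* Part (i) follows from Lemma 1 and Theorem 1.

For (ii), write $B=\mathrm{Id}+G$, where the rows of $G$ sum to at most 1. By Lemma 1, $\mathrm{Id}+tG$ is regular for $0\le t<1$. If every $B_S$ is invertible, then $B$ is regular by continuity, and uniqueness holds.

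So if uniqueness fails, then $B_Sz=0$ for some $S$ and some $z$ with $\max_i|z_i|=1$. When $|z_i|=1$, the equation $\sum_{k\in S}G_{ik}z_k=-z_i$ forces

$$\sum_{k:\,z_k=-z_i}G_{ik}=1.$$

Hence $P=\{i:z_i=1\}$ and $Q=\{i:z_i=-1\}$ are as required.

Conversely, given $P$ and $Q$, put $S=P\cup Q$. In terms of indicator vectors, let

$$z=\mathbf 1_P-\mathbf 1_Q-\frac{|P|-|Q|}{|S|+2}\,\mathbf 1_S\ne0.$$

On $S$, every entry of $C(\mathbf 1_P-\mathbf 1_Q)$ equals $|P|-|Q|$, and every entry of $C\mathbf 1_S$ equals $|S|+2$. Thus $z_i(Cz)_i=0$ for all $i$, and Proposition 1 applies. ∎

### B. Two users on parallel links

With only two users, one of them may pass the threshold 1/2 if the other is selfish enough.

**Theorem 2.** *For two users, every parallel links game with type-B delays has a unique NEP if and only if $\alpha^1_1\alpha^2_2>1/4$.*

*Proof.* Put $a=b_{12}$ and $b=b_{21}$. The condition reads $(1+a)(1+b)<4$. If it fails, the vector $z=(1+a,-2)^\top$ satisfies

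$$Cz=\bigl(0,\ (1+a)(1+b)-4\bigr)^\top,$$

and Proposition 1 gives two NEPs.

Suppose the condition holds. Then $ab<1$, because $(1+\sqrt{ab})^2\le(1+a)(1+b)$. The existence proof above did not use regularity, so only uniqueness is in question. If $a,b\le1$, then $B^{-1}\mathbf 1=(1-a,1-b)^\top/(1-ab)\ge0$, and Theorem 1 applies. By symmetry, we may therefore assume $a>1>b$.

Put $\eta=(a-1)/(1-b)>0$. From (2),

$$K^2_l=T_l(f_l)+\bigl(bf_l+(1-b)f^2_l\bigr)T_l'(f_l),\qquad K^1_l=\eta K^2_l+H_l(f_l), \tag{11}$$

where

$$H_l=\frac{4-(1+a)(1+b)}{1-b}\,T_l+\frac{1-ab}{1-b}\,N_l.$$

The function $H_l$ is strictly increasing.

Let $\Delta$ denote the change from one NEP to another, ordered so that $\Delta\lambda^2\ge0$. By (3),

$$\Delta f^i_l>0\ \Rightarrow\ \Delta K^i_l\le\Delta\lambda^i,\qquad \Delta f^i_l<0\ \Rightarrow\ \Delta K^i_l\ge\Delta\lambda^i. \tag{12}$$

By (11), $\Delta K^2_l<0$ if $\Delta f_l$ and $\Delta f^2_l$ are both nonpositive and not both zero. Together with (12), this shows that

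$$\Delta f^2_l<0\ \Rightarrow\ \Delta f_l>0. \tag{13}$$

Suppose that the flow of user 2 changes, and choose $l$ with $\Delta f^2_l<0$. Then $\Delta f_l>0$, $\Delta f^1_l>0$ and $\Delta K^2_l\ge\Delta\lambda^2$.

Some other link $m$ has $\Delta f_m<0$. By (13), $\Delta f^2_m\ge0$, so $\Delta f^1_m<0$. Also $\Delta K^2_m\le\Delta\lambda^2$. This follows from (12) if $\Delta f^2_m>0$, and from $\Delta K^2_m<0$ otherwise. Now (11) and (12) give

$$\Delta\lambda^1\ge\Delta K^1_l>\eta\,\Delta\lambda^2>\Delta K^1_m\ge\Delta\lambda^1,$$

a contradiction. So user 2 has the same flow in both NEPs. By strict convexity, so does user 1. ∎

### C. Uniqueness of NEP in general topology

In general networks even selfish users can have several NEPs [4], so some hypothesis on the flows is needed. Say that two NEPs satisfy the *positive flow condition* if, on every link where $x_l\ne\hat x_l$, all users have positive flow in both. This holds under the hypothesis of the two theorems in [1, Sec. V].

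**Theorem 3.** *Suppose that*

$$C\ \text{is invertible and}\ \ \mathbf 1^\top C^{-1}\mathbf 1\le1. \tag{14}$$

*Then, in every network with type-B delays, two NEPs that satisfy the positive flow condition are equal.*

*If (14) fails, there is a game on two identical parallel links with type-B delays that has a continuum of NEPs in which every user uses both links.*

*Proof.* As in [1], [2], we combine the users' optimality conditions into one. Here the plain sum is replaced by a weighted sum, whose weights may be negative. When $C$ is invertible, put $\tau=\mathbf 1^\top C^{-1}\mathbf 1$. By (2),

$$\mathbf 1^\top C^{-1}K_l=f_lT_l'(f_l)-\tau N_l(f_l)=T_l(f_l)+(1-\tau)N_l(f_l)=:W_l(f_l). \tag{15}$$

**Sufficiency.** Under (14), each $W_l$ is strictly increasing. Let $\mathcal E$ be the set of links on which the two NEPs differ. For each user $k$, the difference $(\Delta f^k_l)_l$ is a circulation supported on $\mathcal E$. At either NEP, any user $i$ can add a small positive or negative multiple of this circulation to its own flow. So $\sum_lK^i_l\,\Delta f^k_l=0$ at both NEPs. Subtracting gives the matrix identity

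$$\sum_{l\in\mathcal E}\Delta K_l\,(\Delta x_l)^\top=0. \tag{16}$$

Multiply by $\mathbf 1^\top C^{-1}$ on the left and by $\mathbf 1$ on the right. We obtain

$$\sum_{l\in\mathcal E}\bigl(W_l(\hat f_l)-W_l(f_l)\bigr)(\hat f_l-f_l)=0,$$

so the loads agree. Then $\Delta K_l=T_l'(f_l)\,C\,\Delta x_l$. Multiplying (16) by $C^{-1}$ and taking the trace gives

$$\sum_{l\in\mathcal E}T_l'(f_l)\,\|\Delta x_l\|^2=0.$$

Every term of this sum would be positive, so $\mathcal E$ is empty.

**Necessity.** Take $r=2\cdot\mathbf 1$. If $Cz=0$ for some $z\ne0$, use the delay $T(f)=1+f$. Then $x_1=\mathbf 1+\varepsilon z$, $x_2=\mathbf 1-\varepsilon z$ is an NEP for all small $\varepsilon$.

Otherwise $C$ is invertible and $\tau>1$. Use the type-B delay $T(f)=1+f^{\tau/(\tau-1)}$. For this delay, the function $W$ in (15) is the constant $\tau$. For $f_1$ near $I$ and $f_2=2I-f_1$, define

$$x_1=\frac{T'(f_2)\,r+\bigl(N(f_1)-N(f_2)\bigr)C^{-1}\mathbf 1}{T'(f_1)+T'(f_2)},\qquad x_2=r-x_1.$$

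The equality $W(f_1)=W(f_2)$ gives $\mathbf 1^\top x_1=f_1$, so the loads are indeed $f_1$ and $f_2$. By (2), $K_1=K_2$. At $f_1=I$ we have $x_1=x_2=\mathbf 1$, so all flows are positive for $f_1$ near $I$. Each such $f_1$ gives an NEP. ∎

**Corollary 2.** *Consider equal cooperation (1) with $I\ge2$, $0\le\alpha^i<1$ and all $\alpha^i\ne1/2$. Put $e=\sum_i(1-2\alpha^i)^{-1}$. The positive flow condition forces two NEPs to coincide, in all networks with type-B delays, if and only if*

$$e<-1\quad\text{or}\quad e\ge I-2.$$

*Proof.* Put $\beta_i=\alpha^i/(1-\alpha^i)$. Then $C=\operatorname{diag}(1-\beta_i)+(\mathbf 1+\beta)\mathbf 1^\top$. The rank-one update formulas show that $C$ is invertible exactly when $e\ne-1$, and that in this case

$$\mathbf 1^\top C^{-1}\mathbf 1=\frac{I+e}{2(1+e)}.$$

This is at most 1 exactly in the stated range. ∎

Thus the conclusion of the theorems in [1] holds for every common degree $\alpha\in[0,1)$ other than 1/2. For unequal degrees it can fail, for example when $I=2$ and $(\alpha^1,\alpha^2)=(0,3/4)$. Here we read the sum in the objective of [1] as running over $k\ne i$, in agreement with the link costs and optimality conditions displayed there.

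## V. Concluding remarks

On parallel links with type-B delays, cooperation cannot create a second equilibrium as long as each user values its own cost more than all the other costs together. Regularity is the exact condition for uniqueness there to hold and to survive the arrival of such users. For general networks, condition (14) gives the exact range of the positive flow theorems.

For a fixed population on parallel links, regularity is sufficient but not necessary. Theorem 2 shows this for two users. For three users, equal cooperation with degrees $(0.4,0,0)$ is not regular, yet it has a unique equilibrium by [2]. We have not obtained an exact criterion for a fixed population of three or more users, and we have not treated the mixed Nash–Wardrop equilibria of [1].
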